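# Cardinality Bundling under Single Crossing: An Optimal Deterministic Scheme and a Randomized Saving in Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a vendor must know about reservation prices in order to price cardinality bundles, or quantity discounts, within a tolerance $\epsilon$. There are $I$ consumers whose reservation prices obey the Spence-Mirrlees Single Crossing Property. Sizes lie in $[0,Y]$, and reservation prices and costs are $\beta$-Lipschitz. With $N=I\beta Y/\epsilon\ge1$, the scheme of Wu, Tawarmalani, and Kannan takes $O(I^2N)$ time. We reduce this to $O(N\min\{I,N\})$. For $I\ge2$, we show that every deterministic or zero-error algorithm needs this many value queries, up to a constant. We then show that an algorithm that may fail with probability $1/3$ needs fewer. For fixed $\alpha,\kappa\in(0,1)$ and $I\ge N^\alpha$, it can save a further factor of order $\exp((\ln N)^{1-\kappa})$. This last bound concerns queries, not running time.

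## 1 Introduction

Under *cardinality bundling*, the price of a bundle depends only on its size. The scheme is simple to administer and can earn nearly as much as pricing every bundle separately (Chu et al., 2011). When sizes are continuous, choosing the prices is the quantity discount problem of Spence (1980). The vendor must then work from finitely many evaluations of the consumers' willingness-to-pay (WTP). This paper asks how many are needed.

Hitt and Chen (2005) studied the discrete problem under the Spence-Mirrlees Single Crossing Property (SCP). The work closest to ours is Wu et al. (2019), who solve that problem by a dynamic program in $O(IJ)$ time for $I$ consumers and $J$ sizes. Their Theorem 18 treats sizes in $[0,Y]$ with $\beta$-Lipschitz WTPs and costs. It comes within $\epsilon$ of the optimal profit in $O(I^3\beta Y/\epsilon+I)$ time, and we know of no later improvement. Other work addresses neighboring questions. Bergemann et al. (2021) bound the loss from using a finite menu. Chawla et al. (2022) drop SCP and obtain an approximation scheme whose running time is exponential in the inverse accuracy. Paes Leme et al. (2023) count the posted-price experiments needed to price one good.

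We express our bounds through $N=I\beta Y/\epsilon$, the ratio of the largest possible revenue to the tolerance. We first reduce the time in Theorem 18 from $O(I^2N)$ to $O(N\min\{I,N\})$ under the same assumptions. This saves a factor of at least $I$, and for a fixed tolerance per consumer the time is bounded independently of $I$. We next prove that, for $I\ge2$, no algorithm that is always correct can use fewer queries, up to a constant. Our main technical result is that bounded-error algorithms can. When $I\ge N^\alpha$ for a fixed $\alpha>0$, they save a factor of order $\exp((\ln N)^{1-\kappa})$ in queries, for every fixed $\kappa\in(0,1)$. The sampling ideas behind this result are credited in Section 3.1.

## 2 Deterministic Case: Model & Analysis

Consumer $i\in\{1,\dots,I\}$ has WTP $w_i(y)$ for size $y\in[0,Y]$, and supplying that size costs $c(y)$. Throughout, we assume that:

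- each $w_i$ is non-decreasing, and $w_i(0)=c(0)=0$;
- each $w_{i+1}-w_i$ is non-decreasing (SCP);
- each $w_i$, as well as $c$, is $\beta$-Lipschitz.

A *menu* is a finite list of sizes with non-negative prices, including size $0$ at price $0$. Other sizes are priced prohibitively. Each consumer takes one surplus-maximizing option, with ties resolved in the vendor's favor. Let $\Pi^*$ be the optimal profit. A menu is *$\epsilon$-optimal* if it earns at least $\Pi^*-\epsilon$.

An algorithm knows $I,\beta,Y,\epsilon$. A *query* returns one value $w_i(y)$ or $c(y)$. Running time counts queries and arithmetic operations. We rescale so that $\beta=Y=1$, and hence $\epsilon=I/N$.

### 2.1 Properties of the Profit Function

Write $s_i=w_i-c$, and set $w_{I+1}=w_I$. For an allocation $0=y_0\le y_1\le\dots\le y_I\le1$, define

$$P(y)=\sum_{i=1}^I(I-i+1)\big(s_i(y_i)-s_i(y_{i-1})\big)=\sum_{i=1}^I v_i(y_i),\tag{1}$$

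where $v_i=s_i-(I-i)(w_{i+1}-w_i)$. The following reformulation is from Spence (1980) and Wu et al. (2019). All proofs are in the appendix.

**Proposition 1** *We have $\Pi^*=\max_yP(y)$. For any allocation $y$, pricing $y_i$ at $\sum_{l\le i}(w_l(y_l)-w_l(y_{l-1}))$ earns at least $P(y)$.*

The functions $v_i$ can be steep.

**Example 2** *Let $c=0$, $w_1(y)=\min\{y,1/2\}$, and $w_i(y)=y$ for $i\ge2$. Then $v_1$ has slope $1$ below $1/2$ and slope $-(I-1)$ above it.*

By SCP, however, $v_i$ never *increases* at a rate above $2$. Rounding sizes down is therefore cheap. Pooling neighboring consumers is cheap as well. Let

$$n=\lceil5N\rceil,\qquad g=\lceil I/n\rceil,\qquad m=\lfloor I/g\rfloor,\qquad i_r=I+1-(m-r+1)g\quad(1\le r\le m+1).$$

For $N\ge1$ we have $\min\{I,n\}/4\le m\le\min\{I,n\}$. Group $r\le m$ consists of Consumers $i_r,\dots,i_{r+1}-1$. Suppose group $r$ receives size $z_r$ and the consumers below $i_1$ receive nothing. Then (1) becomes $\sum_r\bar v_r(z_r)$, where

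$$\bar v_r=g\big[s_{i_r}-(m-r)(w_{i_{r+1}}-w_{i_r})\big].$$

This leads to the problem

$$\mathrm{GRID}:\quad\max\Big\{\sum_{r=1}^m\bar v_r(z_r)\ \Big|\ z_1\le\dots\le z_m,\ \ z_r\in\{0,\tfrac1n,\dots,1\}\Big\}.$$

**Lemma 3** *The optimal value of* GRID *is at least $\Pi^*-4I/n$.*

### 2.2 An Optimal Solution Approach

Applying the dynamic program of Wu et al. (2019) to GRID gives our first result.

**Theorem 4** *For $N\ge1$, an $\epsilon$-optimal menu can be computed deterministically in $O(N\min\{I,N\})$ time.*

In the original units, this is $O(I^2\min\{\beta Y/\epsilon,(\beta Y/\epsilon)^2\})$. The next result shows that neither adaptive queries nor longer menus improve it.

**Theorem 5** *Let $I\ge2$ and $N\ge2400$. An algorithm that returns an $\epsilon$-optimal menu with probability one on every instance makes $\Omega(N\min\{I,N\})$ expected queries on some instance. An algorithm that succeeds with probability at least $2/3$ makes $\Omega(N)$ queries in the worst case. Both bounds hold even if $c=0$.*

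## 3 Randomized Case: Model and Analysis

We now allow failure with probability $1/3$, and we count only queries.

GRID is a longest-path problem. A *layered graph* has vertices at times $0,\dots,\ell$. Layer $i$ consists of the edges from time $i-1$ to time $i$, and there are no other edges. The graph is known. Each edge has an unknown weight $f(e)$ and a known *offset* $o(e)$, an arbitrary real number with

$$o(e)\le f(e)\le o(e)+1.$$

*Reading* a layer reveals its weights. A pair $(a,b)$ is *connected* if there is a path from $a$ to $b$, possibly empty. We write $V(a,b)$ for the largest weight of such a path. The offsets alone determine $V$ within $\ell$.

### 3.1 Prior Related Work

Newman (2002) tests membership in constant-width oblivious read-once branching programs by reading few layers. Andoni et al. (2010) estimate edit distance by hierarchical sampling, and OpenAI (2026) gives an almost-linear approximation scheme for unit-cost edit distance.

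Our starting point is Mao and Rubinstein (2026), who recursively sample the columns of an alignment grid. Optimizing over a sample overfits it. They prevent this by prescribing the intermediate vertices of a path at randomly chosen scales, and we borrow this idea. They place these vertices on a straight line, which is inexpensive when edge weights are bounded. Our offsets may be far larger than the uncertainty we must remove, so straightening can cost too much. We instead draw the intermediate vertices from an entropy-regularized optimum. Like Chakraborty et al. (2018), we combine local estimates by adding shortcut edges.

### 3.2 Sampling and Approximation

We use the following tool.

**Proposition 6** *Fix $C\ge1$ and $\kappa\in(0,1)$. Let $\ell$ be sufficiently large, and let $E=\exp((\ln\ell)^{1-\kappa})$. For layered graphs with at most $\ell$ layers and $\ell^C$ vertices, there is a randomized algorithm that reads at most $\ell/E$ layers in expectation. With probability at least $1-\ell^{-2}$, it returns estimates satisfying*

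$$V(a,b)-\ell/E\le X(a,b)\le V(a,b)$$

*for all connected pairs.*

The algorithm is recursive. At each stage it uses cheaper, less accurate estimates on a small fraction of the subproblems, and it repairs most of the resulting error by sampling. The repair works when many vertices lie on near-optimal detours. When few do, the subproblems can be pruned, and the accuracy gained by pruning pays for the error.

To apply the proposition, we obtain offsets for GRID from a coarser grid. These offsets are poor where some $\bar v_r$ falls steeply, as in Example 2. SCP ensures that such places are few enough to be queried in full.

**Theorem 7** *Fix $\alpha,\kappa\in(0,1)$. For $N\ge2$ and $I\ge N^\alpha$, a randomized algorithm returns an $\epsilon$-optimal menu with probability at least $2/3$ using*

$$O\Big(N\min\{I,N\}\,\exp\big(-(\ln N)^{1-\kappa}\big)\Big)$$

*queries. The implied constant depends only on $\alpha$ and $\kappa$.*

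## 4 Conclusion

For at least two consumers and Lipschitz data satisfying SCP, the deterministic and zero-error query complexity of continuous cardinality bundling is $\Theta(N\min\{I,N\})$. A simple dynamic program attains this bound in time as well. When $I$ is at least a fixed power of $N$, allowing a chance of failure reduces the number of queries by more than any power of $\ln N$. The randomized scheme has very large constants, and we do not claim that it is computationally efficient. The exact bounded-error complexity remains open, between $\Omega(N)$ and the bound of Theorem 7.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

**Proof.** Given a menu, resolve any ties that remain toward the larger size. Suppose $i<i'$ and $i$ chooses a larger size than $i'$. By SCP, both are indifferent between the two options. The options then earn the same profit, so $i'$ would have chosen the larger one. Hence the chosen sizes $y_i$ are non-decreasing. The payments satisfy $p_i-p_{i-1}\le w_i(y_i)-w_i(y_{i-1})$, so the profit is at most $P(y)$.

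Conversely, use the stated prices. Moving from option $l-1$ to option $l$ changes the surplus of Consumer $i$ by the increment of $w_i-w_l$ over $[y_{l-1},y_l]$. This is non-negative for $l\le i$ and non-positive for $l>i$. Thus $y_i$ maximizes her surplus, and tie-breaking can only raise the profit. ■

### A.2 Proofs of Lemma 3 and Theorem 4

**Proof.** For $y'\le y$, SCP gives $v_i(y)-v_i(y')\le2(y-y')$. Rounding an optimal allocation down to the grid therefore loses at most $2I/n$, and it preserves the order.

For each $i$, let $i'$ be the smallest $i_r\ge i$, so that $i'-i\le g-1$. In the first sum of (1), replace the $i$th term by $(I-i'+1)(s_{i'}(y_i)-s_{i'}(y_{i-1}))$. By SCP, replacing $s_i$ by $s_{i'}$ loses nothing. Changing the coefficient loses at most $2(g-1)(y_i-y_{i-1})$. The total loss is at most $2(g-1)\le2I/n$, and the new sum is $\sum_r\bar v_r(y_{i_r})$. This proves Lemma 3.

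The recursion

$$l_{rj}=\max\{l_{r,j-1},\ l_{r-1,j}+\bar v_r(j/n)\},\qquad l_{0j}=0,\quad l_{r,-1}=-\infty,$$

solves GRID in $O(mn)$ time. The prices of Proposition 1 are $p_r=p_{r-1}+w_{i_r}(z_r)-w_{i_r}(z_{r-1})$, with $p_0=z_0=0$. Since $4I/n\le\epsilon$, Theorem 4 follows. ■

### A.3 Proof of Theorem 5

**Proof.** In this proof, let

$$K=\lfloor N/1200\rfloor,\qquad m=\min\{\lfloor I/2\rfloor,\lfloor K/2\rfloor\},\qquad g=\lfloor I/(2m)\rfloor,\qquad h=1/(8m).$$

Note that $mg\ge I/4$.

*The base instance.* Set $c=0$. Types $1,\dots,m$ have $g$ consumers each, and type $m+1$ has $mg$ consumers. Any remaining consumers have zero WTP and come first. Type $i$ has WTP $a_iy$, where $a_i=m/(2m-i+1)$. There are $n_i=(2m-i+1)g$ consumers of type at least $i$. Thus

$$n_ia_i=mg,\qquad n_i\ge mg,\qquad a_{i+1}-a_i\ge2h.$$

Fix a menu. Let $(y_i,p_i)$ be the choice of type $i$, with $y_0=p_0=0$, and put

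$$\sigma_i=a_i(y_i-y_{i-1})-(p_i-p_{i-1})\ge0.$$

The profit is $\sum_in_i(p_i-p_{i-1})=mg\,y_{m+1}-\sum_in_i\sigma_i$. Selling size $1$ at price $a_1$ earns $mg$, which is therefore optimal. An $\epsilon$-optimal menu has $\sum_in_i\sigma_i\le\epsilon$.

*Perturbed instances.* Cut $[0,1]$ into $K$ equal strips. For $i\le m$, *activating* cell $(i,j)$ adds a tent to the WTP of type $i$. The tent has slope $h$ on the first half of strip $j$, has slope $-h$ on the second half, and vanishes elsewhere. All assumptions of the model continue to hold.

For $0\le d\le K-m$, diagonal $d$ consists of the cells $(i,i+d)$. There are at least $K/2$ diagonals, and they are disjoint. A *perturbed instance* activates at least $m/2$ cells of one diagonal and no other cells.

We claim that no menu is $\epsilon$-optimal for both the base instance and a perturbed instance. In the latter, give type $i\le m$ the midpoint of strip $i+d$, and give type $m+1$ size $1$. By (1), the optimal profit is at least

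$$mg+\frac m2\cdot mg\cdot\frac h{2K}\ \ge\ mg+\frac I{128K}\ >\ mg+9\epsilon.$$

Now take a menu that is $\epsilon$-optimal for the base instance. Suppose the perturbation moves type $i\le m$ to an option $(y',p')$ with $p'>p_i$. Then $y'>y_i$ and $p'-p_i\le(a_i+h)(y'-y_i)\le y'-y_i$. Type $i+1$ could have chosen this option in the base instance, so

$$\sigma_{i+1}\ge a_{i+1}(y'-y_i)-(p'-p_i)\ge h(p'-p_i).$$

Hence $g(p'-p_i)\le8n_{i+1}\sigma_{i+1}$. The menu earns at most $mg+8\epsilon$ in the perturbed instance, which proves the claim.

*Counting queries.* Each query is affected by at most one cell, and we say that it touches that cell. Suppose a deterministic algorithm makes fewer than $mK/4$ queries on the base instance. Then some diagonal has at least $m/2$ untouched cells. Activating them changes no answer, which contradicts the claim. The family of instances is finite, so the argument applies to almost every coin sequence of a zero-error algorithm.

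For bounded error, activate an entire diagonal chosen uniformly at random. A run with $q$ queries on the base instance touches it with probability at most $2q/K$. By the claim, this probability must be at least $1/3$. Hence $q\ge K/6$. ■

### A.4 Two Lemmas for Proposition 6

The notation of A.4 and A.5 is independent of the pricing model. We write $\mathrm{KL}$ for relative entropy. We use the inequalities of Hoeffding (1963) and the variational inequality of Donsker and Varadhan (1975),

$$\mathbb E_u\psi\le\mathrm{KL}(u\|\mu)+\ln\mathbb E_\mu e^\psi.\tag{2}$$

Let $L=B^m$ for integers $B\ge2$ and $m\ge1$. We are given finite sets $A_0,\dots,A_L$ and a set of allowed pairs in each $A_{i-1}\times A_i$. Two tables $x$ and $\tilde x$ assign weights to the allowed pairs, and they differ by at most $\Delta>0$ on each pair.

For $0\le r\le m$, the *level-$r$ intervals* are the intervals $J=[(p-1)B^r,pB^r]\subseteq[0,L]$ with $p$ an integer. They have length $|J|=B^r$. For $J=[i,i']$ and $e\in A_i\times A_{i'}$, let $F_J(e)$ be the largest $x$-weight of an allowed sequence on $J$ with ends $e$. Define $\tilde F_J$ from $\tilde x$ in the same way, so that $|F_J-\tilde F_J|\le\Delta|J|$.

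Fix $a\in A_0$ and $b\in A_L$ that are joined by an allowed sequence, and write $F=F_{[0,L]}(a,b)$. Let $u$ be a distribution on the allowed sequences $z$ from $a$ to $b$. Write $u(x)$ for its expected weight and $u_J$ for the law of $z_J=(z_i,z_{i'})$. Put

$$D_r(u\|\mu)=\sum_{J\text{ of level }r}|J|\,\mathrm{KL}(u_J\|\mu_J),\qquad D=\frac1m\sum_{r=1}^mD_r.$$

Define $R(u)\ge0$ like $D(u\|\mu)$, with $\mu_J$ replaced by the uniform law on $A_i\times A_{i'}$. In this definition, $A_0$ and $A_L$ are taken to be $\{a\}$ and $\{b\}$. For $\lambda>0$ and a real target $v$, let

$$\Phi(\lambda)=\max_u\{u(x)-\lambda R(u)\},\qquad d(\lambda)=\big(v-2\Phi(\lambda)+\Phi(2\lambda)\big)_+.$$

If $u$ attains $\Phi(\lambda)$, then $\Phi(2\lambda)\ge u(x)-2\lambda R(u)=2\Phi(\lambda)-u(x)$. Therefore

$$u(x)\ge2\Phi(\lambda)-\Phi(2\lambda)\ge v-d(\lambda).\tag{3}$$

The first lemma bounds the total loss from regularization over many scales.

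**Lemma 8** *If $u^*(x)\ge v$ and $\lambda_j=2^{-j}\lambda_0$, then $\sum_{j=1}^Sd(\lambda_j)/\lambda_j\le2R(u^*)$ for every $S$.*

**Proof.** The function $\phi=v-\Phi$ is concave and non-decreasing, and $\phi(\lambda)\le\lambda R(u^*)$. By concavity, $2\phi(\lambda)-\phi(2\lambda)$ is non-decreasing. The indices with $d(\lambda_j)>0$ therefore form an initial segment $1,\dots,j'$. If this segment is non-empty, the sum telescopes to

$$2\Big(\frac{\phi(\lambda_{j'})}{\lambda_{j'}}-\frac{\phi(\lambda_0)}{\lambda_0}\Big).$$

Finally, $\phi(\lambda_0)\ge\phi(\lambda_1)\ge2\phi(\lambda_1)-\phi(\lambda_0)>0$. ■

For the second lemma, designate at most $Q$ elements of each of $A_0$ and $A_L$ as *portals*. A portal pair consists of two portals joined by an allowed sequence. Draw $r$ uniformly from $\{1,\dots,m\}$. In each level-$r$ interval, sample $q$ of its $B$ subintervals of level $r-1$, independently and uniformly.

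**Lemma 9** *Let $\eta,\theta\in(0,1]$, $m\ge e^{1/(\theta\eta)}/\eta$, and $\sqrt q\ge(4/\theta+\ln(2Q^2)+1)/\eta$. From $\tilde x$ and the values of $x$ on the sampled subintervals, one can determine numbers $Z(a,b)$ for all portal pairs such that:*

*(i) There is a random variable $U\in[0,3\Delta L]$ with $\mathbb EU\le\eta\Delta L$ such that $Z(a,b)\le F_{[0,L]}(a,b)+U$ for all portal pairs.*

*(ii) For each portal pair and each target $v$, $\ \mathbb E[v-Z(a,b)]\le2d(\theta\Delta)+11\eta\Delta L$.*

**Proof.** *The estimator.* Fix a portal pair, and let $\lambda=\theta\Delta$. Let $\mu$ maximize $\Psi(u)=u(\tilde x)-\lambda R(u)$. It does not depend on the sample. For a level-$r$ interval $J$ with subintervals $J'$, and for $e$ in the support of $\mu_J$, define

$$T_J(e)=\sum_{J'}\mathbb E_\mu[F_{J'}(z_{J'})\mid z_J=e]\le F_J(e),$$

$$\hat T_J(e)=\sum_{J'}\mathbb E_\mu[\tilde F_{J'}(z_{J'})\mid z_J=e]+\frac Bq\sum_{J'\text{ sampled}}\mathbb E_\mu[(F_{J'}-\tilde F_{J'})(z_{J'})\mid z_J=e].$$

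Samples are counted with multiplicity. Let $Z(a,b)$ be the larger of $\tilde F_{[0,L]}(a,b)-\Delta L$ and

$$\sup_{u:\,D_r(u\|\mu)<\infty}\Big\{\sum_J\mathbb E_{u_J}\max\{\hat T_J,\ \tilde F_J-\Delta|J|\}-\frac\Delta{\sqrt q}D_r(u\|\mu)\Big\}.\tag{4}$$

*Proof of (i).* Put $\xi_J=\hat T_J-T_J$. For fixed $e$, the ratio $\xi_J(e)/(\Delta|J|)$ is a centered average of $q$ independent variables in $[-1,1]$. Hoeffding's lemma gives $\mathbb E\exp(\sqrt q\,|\xi_J(e)|/(\Delta|J|))\le2e^{1/2}$. Define

$$U=\sum_J\frac{\Delta|J|}{\sqrt q}\ln\sum_{(a,b)}\mathbb E_{\mu_J}\exp\frac{\sqrt q\,|\xi_J|}{\Delta|J|}.$$

The inner sum runs over the portal pairs, each with its own $\mu$ and $\xi$. If there are none, set $U=0$. Since $|\xi_J|\le2\Delta|J|$, we have $0\le U\le3\Delta L$. By Jensen's inequality,

$$\mathbb EU\le\Delta L\,\frac{\ln(2Q^2)+1}{\sqrt q}.\tag{5}$$

By (2), every portal pair and every $u$ in (4) satisfy

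$$\sum_J\mathbb E_{u_J}|\xi_J|\le\frac\Delta{\sqrt q}D_r(u\|\mu)+U.\tag{6}$$

The maximum in (4) is at most $F_J+|\xi_J|$, and $\sum_JF_J(z_J)\le F$. Also $\tilde F_{[0,L]}(a,b)-\Delta L\le F$. This proves (i).

*Proof of (ii).* If $F\ge v+2\Delta L$, then $Z(a,b)\ge v$. Assume otherwise, and write $d=d(\lambda)$. Replacing $x$ by $\tilde x$ changes $\Phi$ by at most $\Delta L$. The first inequality of (3), applied to $\tilde x$, thus gives $\mu(x)\ge v-d-4\Delta L$. Telescoping over the levels,

$$\sum_{r=1}^m\ \sum_{J\text{ of level }r}\mathbb E_{\mu_J}(F_J-T_J)=F-\mu(x)\le6\Delta L+d.\tag{7}$$

Let $u$ attain $\Phi(\lambda)$. We show that $u$ is close to $\mu$. For $u_t=(1-t)\mu+tu$, expanding the logarithms gives

$$(1-t)R(\mu)+tR(u)-R(u_t)=(1-t)D(\mu\|u_t)+tD(u\|u_t).$$

Since $\Psi(u_t)\le\Psi(\mu)$, it follows that $\lambda D(u\|u_t)\le\Psi(\mu)-\Psi(u)$. This is the projection argument of Csiszár (1975). The right side is at most $2\Delta L$, because $u$ is optimal when $\tilde x$ is replaced by $x$. Letting $t\to0$,

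$$D(u\|\mu)\le2L/\theta.\tag{8}$$

Let $g_J=\min\{1,(F_J-T_J)/(2\Delta|J|)\}\in[0,1]$. The maximum in (4) is at least $F_J-2\Delta|J|g_J-|\xi_J|$. Using this $u$ in (4), together with (3) and (6),

$$v-Z(a,b)\le d+2\Delta\sum_J|J|\,\mathbb E_{u_J}g_J+\frac{2\Delta}{\sqrt q}D_r(u\|\mu)+U.\tag{9}$$

With $s=1/(\theta\eta)$, inequality (2) and the bound $e^{sg_J}\le1+e^sg_J$ give

$$s\,\mathbb E_{u_J}g_J\le\mathrm{KL}(u_J\|\mu_J)+e^s\,\mathbb E_{\mu_J}g_J.$$

By (7) and (8), the second term of (9), averaged over $r$, is at most

$$\frac{4\Delta L}{\theta s}+\frac{e^s}{sm}(6\Delta L+d)\le10\eta\Delta L+d.$$

By (5), (8), and the choice of $q$, the last two terms of (9) have total expectation at most $\eta\Delta L$. This proves (ii). ■

### A.5 Proof of Proposition 6

**Proof.** *Parameters.* Fix the constants

$$\eta=1/1500,\qquad\Gamma=144C/(\eta\kappa),\qquad\theta=\eta/\Gamma,\qquad m=\lceil e^{1/(\theta\eta)}/\eta\rceil.$$

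With $\Lambda=\ln\ell$, put

$$S=\lceil\tfrac\kappa2\log_2\Lambda\rceil,\qquad\bar t=\frac S{2^{S+1}-2},\qquad q=\lceil(\ln\Lambda)^3\rceil,\qquad B=8q,\qquad L=B^m,$$

$$M=8^S,\qquad W=\lceil\Lambda^6\rceil,\qquad K=2LMW,\qquad\omega=\frac{\eta\bar t}{C\ln K},\qquad H=\frac{8\bar t}\omega,\qquad Q=\Big\lceil\frac{e^{H/\eta}}\eta\Big\rceil.$$

For large $\ell$, we have $\ln K\le9\ln\Lambda$. Hence $H\le\Gamma S$ and $\ln Q=O(\ln\Lambda)$, so the hypotheses of Lemma 9 hold. Since $L=\Lambda^{o(1)}$ and $\bar t=\Lambda^{-\kappa/2+o(1)}$, we also have $1/\Lambda\le\bar t\le1/(8L)$.

*The induction.* For $h\ge0$ and each integer $k$, we construct a procedure $(h,k)$ for windows of $K^h$ layers. It reads a random set of layers that does not depend on the graph. One draw of this set can therefore be used for many subgraphs. We prove two properties.

(a) It reads at most $8^k(1-\bar t/8)^hK^h$ layers in expectation.

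(b) For each fixed graph $G$ with $|G|\le\ell^C$ vertices, except with probability $p_h$, all connected pairs satisfy
$$0\le V-X\le2^{-k}(1+60\eta\bar t)^hK^h|G|^\omega.$$

The probabilities $p_h$ are bounded below. For $k\le0$, the procedure reads nothing and optimizes the offsets. For $h=0$ and $k\ge1$, it reads its one layer. Both cases satisfy (a) and (b) surely.

*The procedure $(h+1,k)$ for $k\ge1$.* Divide the window into $K$ *children* of $K^h$ layers each. Group these consecutively into *cells* of $M$ children, and group the cells into $W$ *slots* of $2L$ cells. Children and cells include the vertices at both of their boundary times. Put

$$\rho=2^{-k}(1+60\eta\bar t)^hK^h|G|^\omega,\qquad\rho'=2^S\rho.$$

For each child, draw three independent procedures: a *scout* $(h,k-S)$, a *crude* procedure $(h,k-1)$, and a *fine* procedure $(h,k)$. The analysis refers to all three, but their layers are read only as specified below. Empty paths always receive the estimate $0$.

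Let $X'$ be the scout's estimates. For a connected pair $(a,b)$ in the child, its *corridor* $G_{ab}$ is the subgraph induced by those vertices $z$ on paths from $a$ to $b$ for which

$$X'(a,z)+X'(z,b)\ge X'(a,b)-2\rho'.$$

If the scout satisfies (b), the corridor contains every optimal path from $a$ to $b$, and each of its vertices satisfies

$$V(a,z)+V(z,b)\ge V(a,b)-3\rho'.\tag{10}$$

The *fine estimate* of $(a,b)$ is obtained by applying the fine procedure to $G_{ab}$. The corridor is independent of that procedure, so (b) bounds the error by $\rho(|G_{ab}|/|G|)^\omega\le\rho$. The crude estimate uses the whole child and has error at most $2\rho$. Except with probability $K(2+|G|^2)p_h$, all these guarantees hold. In proving (b), we condition on any outcome of the children's randomness for which they do.

Independently in each slot, make the following independent choices.

1. Choose a *unit* of $L+1$ consecutive cells, uniformly among its $L$ possible positions. Let $A_0,\dots,A_L$ be the vertex sets of these cells.
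2. Choose $j\in\{1,\dots,S\}$ with probability proportional to $2^j$, and put $t=2^{-j}$. Then $\Pr(j)\,2^{-j}=\bar t/S$ and $\mathbb Et=\bar t$. *Mark* the first $tM$ children in each cell of the unit.
3. Sample subintervals of $[0,L]$ as in Lemma 9. Their total length is $L/8$, so they involve at most $L/4$ cells.
4. Draw $Q$ portals independently and uniformly from each of $A_0$ and $A_L$, if these sets are non-empty. This choice does not affect which layers are read.

Run every scout. Run the crude procedure on the marked children and the fine procedure on all others. Call the results the *working estimates*. In the sampled cells, also run the fine procedure on the marked children.

The allowed pairs of $A_{i-1}\times A_i$ are the connected ones. For such a pair, split a path at the child boundaries, add the fine estimates of the pieces, and maximize over paths. Call the result $x$. Define $\tilde x$ likewise from the working estimates. Then $x\le V$, and $x$ is known on the sampled subintervals. Two cells contain $2tM$ marked children, so

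$$|x-\tilde x|\le\Delta:=4tM\rho.$$

Write $\bar\Delta=4\bar tM\rho$.

Form an auxiliary graph on the vertices of $G$. It has an edge for each connected pair of distinct vertices within a child, weighted by its working estimate. It also has a *shortcut* for each portal pair, weighted by $Z(a,b)$ from Lemma 9. The output $X(a,b)$ is the weight of the longest auxiliary path from $a$ to $b$, less $2\eta\bar\Delta LW$.

*Proof of (a).* The fine procedure runs on at most a fraction $1-3t/8$ of a slot, and the crude procedure on at most a fraction $t$. Relative to the bound for $K$ copies of $(h,k)$, the expected cost is at most

$$1-3\bar t/8+\bar t/8+8^{-S}\le1-\bar t/8.$$

*Proof that $X\le V$.* An auxiliary path uses at most one shortcut per slot. By Lemma 9(i), its weight exceeds $V$ by at most the sum of the slots' variables $U$. These are independent, lie in $[0,6LM\rho]$, and have means at most $\eta\bar\Delta L$. By Hoeffding's inequality, their sum exceeds $2\eta\bar\Delta LW$ with probability at most $\exp(-\Omega(\eta^2\bar t^2W))\le e^{-\Lambda^3}$.

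*The error in one slot.* Fix a connected pair and an optimal path $\pi$ for it. Consider a slot that $\pi$ crosses completely. Let $\delta$ be the weight of $\pi$ in the slot, less the weight of the longest auxiliary path with the same ends. We show that

$$\mathbb E\delta\le2LM\rho+25\eta\bar\Delta L.\tag{11}$$

Each child has a corridor for the pair at which $\pi$ enters and leaves it. In each cell, select a child for which this corridor is largest. Denote the corridor's size by $|G|e^{-\zeta}$, where $\zeta\ge0$ depends on the cell. The fine estimates along $\pi$ lose at most $M\rho e^{-\omega\zeta}$ in that cell. Let $\sigma$ be the sum of $1-e^{-\omega\zeta}$ over the cells of the slot. Following $\pi$ with the working estimates shows that

$$\delta\le2LM\rho-\sigma M\rho+\Delta L.\tag{12}$$

If $\sigma\ge4\bar tL$, this proves (11).

Otherwise $\sigma<4\bar tL\le1/2$. Each cell then has $\omega\zeta\le2(1-e^{-\omega\zeta})$, so the values $\zeta$ sum to at most $HL$ over the slot. Let $C_i$ and $\zeta_i$ be the selected corridor and its value in cell $i$ of the unit. The random position of the unit gives $\mathbb E\zeta_i\le H$ for every $i$.

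By Markov's inequality, $\zeta_0\le H/\eta$ except with probability $\eta$. In that case the portals miss $C_0$ with probability at most $e^{-1/\eta}\le\eta$. The same holds for $C_L$. Thus, except with probability $4\eta$, there are portals $a\in C_0$ and $b\in C_L$. The exceptional event is independent of $j$. By (12), it adds at most $4\eta\bar\Delta L$ to the term $2LM\rho$ in (11).

Now fix the unit and such portals $a,b$. Take $z_0=a$, $z_L=b$, and any $z_i\in C_i$ for $0<i<L$. Reroute $\pi$ through each $z_i$ inside its selected child. By (10), each rerouting loses at most $3\rho'+2\rho\le5\rho'$, including the errors of its two fine estimates. Using working estimates before $z_0$ and after $z_L$ loses at most a further $\Delta$. Let $v$ be the least $x$-weight of such a sequence $z$. Replacing the part between $a$ and $b$ by the shortcut gives

$$\delta\le2LM\rho+5(L+1)\rho'+\Delta+\big(v-Z(a,b)\big).\tag{13}$$

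For large $\ell$, we have $5(L+1)\rho'+\bar\Delta\le2\eta\bar\Delta L$.

Let $u^*$ be uniform on these sequences. Then $u^*(x)\ge v$ and

$$R(u^*)\le R':=\frac1m\sum_{r=1}^m\ \sum_{J=[i,i']\text{ of level }r}|J|(\zeta_i+\zeta_{i'}).$$

None of $x$, $v$, and $u^*$ depends on $j$. The values $\lambda_j=\theta\Delta$ halve as $j$ increases, and $\Pr(j)\lambda_j=\theta\bar\Delta/S$. Lemma 8 therefore gives $\mathbb E_j\,d(\theta\Delta)\le2\theta\bar\Delta R'/S$. By Lemma 9(ii), the expectation of $v-Z(a,b)$ over $j$ and the sample is at most

$$4\theta\bar\Delta R'/S+11\eta\bar\Delta L.$$

Over the position of the unit, $\mathbb ER'\le2LH\le2L\Gamma S$. The last term of (13) thus contributes at most $19\eta\bar\Delta L$. The contributions $4\eta$, $2\eta$, and $19\eta$ add up to (11).

*Summing over slots.* The variables $\delta$ of different slots are independent and lie in $[-6LM\rho,4LM\rho]$. By Hoeffding's inequality, except with probability $e^{-\Lambda^3}$, their sum exceeds its mean by at most $\eta\bar\Delta LW$. At most two slots are crossed only in part. In those, the working estimates lose at most $8LM\rho\le\eta\bar\Delta LW$ in total. Including the amount subtracted from the output,

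$$V-X\le K\rho+29\eta\bar\Delta LW=K\rho(1+58\eta\bar t).$$

This proves (b), with $p_0=0$ and

$$p_{h+1}\le K(2+\ell^{2C})p_h+(1+\ell^{2C})e^{-\Lambda^3}.$$

*Choice of $h$ and $k$.* Take $h=\lceil\Lambda/\ln K\rceil$, and pad the input with empty layers to length $K^h\le K\ell$. Then $p_h\le\exp(O(\Lambda^2)-\Lambda^3)\le\ell^{-2}$.

Put $T=\bar th$. Then $T\ge\kappa\Lambda^{1-\kappa/2}/72$ and $|G|^\omega\le e^{\eta T}$. Take $k=\lceil62\eta T/\ln2\rceil$. By (b), the error is at most $K\ell e^{-\eta T}$. By (a), the expected number of layers read is at most

$$8K\ell\,e^{186\eta T-T/8}\le8K\ell\,e^{-\eta T}.$$

For large $\ell$, both are at most $\ell\exp(-\Lambda^{1-\kappa})$. ■

### A.6 Proof of Theorem 7

**Proof.** We return to the notation of Section 2. Bounded $N$ is covered by Theorem 4, so let $N$ be large.

Represent GRID by a layered graph with a copy of the size grid at each time $0,\dots,m$. For $z\le z'$, layer $r$ has an edge from $z$ to $z'$ of weight $\bar v_r(z')$. Paths start at size $0$. Reading a layer takes $O(n)$ queries.

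Let $\ell=\lceil\sqrt m\rceil$, and split the graph into at most $\ell$ windows of at most $\ell$ layers. Since $I\ge N^\alpha$, each window has at most $\ell^C$ vertices for some $C=C(\alpha)$. Put

$$E=\exp\big((\ln\ell)^{1-\kappa/2}\big),\qquad s=\lfloor\sqrt E/2\rfloor,\qquad\tau=\frac{Is^2}{mn}.$$

*Offsets.* By SCP, $k_r(y)=2gy-\bar v_r(y)$ is non-decreasing, and $k_r(0)=0$. The sum of the $\bar v_r(1)$ telescopes, so

$$\sum_rk_r(1)=2gm-gm\,s_{i_1}(1)\le3I.$$

Evaluate every $k_r$ at every $s$th grid point and at $1$. This takes $O(mn/s)$ queries. Over all $r$, there are at most $3I/\tau$ of the resulting intervals on which $k_r$ rises by more than $\tau$. Evaluate $k_r$ at all grid points of those intervals, using $O(Is/\tau)=O(mn/s)$ further queries. By monotonicity, every edge weight now lies in a known interval of length $\tau$.

*Estimation.* Divide the weights by $\tau$, and apply Proposition 6, with $\kappa/2$, to each window. This takes $O(mn/E)$ expected queries. With probability at least $1-1/\ell$, all estimates are lower bounds, and their errors along any path sum to at most

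$$\tau\ell^2/E\le4m\tau/E\le I/n.$$

*Recovering the menu.* Choose sizes at the window boundaries that maximize the sum of the estimates. Then solve each window exactly between its two chosen sizes. Paths are non-decreasing in size, so the size ranges of different windows overlap only at endpoints. This step therefore takes $O(\ell(n+\ell))=O(mn/s)$ queries.

The resulting allocation is within $I/n$ of the optimum of GRID. By Lemma 3 and Proposition 1, its menu earns at least $\Pi^*-5I/n\ge\Pi^*-\epsilon$.

The expected number of queries is $O(mn/s)$. Stopping at ten times this bound adds at most $1/10$ to the failure probability. Finally, $mn=O(N\min\{I,N\})$, and $\ell\ge N^{\alpha/2}/2$ gives $s\ge\exp((\ln N)^{1-\kappa})$ for large $N$. ■
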